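# The Number of Queries Needed to Find Two Tree Patterns Consistent with Positive and Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to solve the consistency problem for $\mathcal{TP}^2$, the class of sets of at most two tree patterns, in polynomial time. Ishizaka, Arimura and Shinohara showed that this NP-complete problem becomes tractable when an oracle answers subset or membership queries according to a consistent hypothesis with the fewest patterns. Let $N$ be the total size of the examples, and fix an alphabet of at least three symbols, one of which has arity at least two. First, we prove that a deterministic polynomial time algorithm needs $\Omega(\sqrt N)$ queries unless P = NP. This holds even if it uses both kinds of queries and only decides whether a consistent hypothesis exists. For randomized algorithms with bounded error, $N^{1/2-\varepsilon}$ queries do not suffice for any $\varepsilon>0$ unless NP ⊆ BPP. Next, we give a deterministic polynomial time algorithm that finds a consistent hypothesis, if there is one, with $O(\sqrt N)$ queries of either kind. Thus, if P ≠ NP, the optimal number of queries for deterministic algorithms is $\Theta(\sqrt N)$.

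## 1 Introduction

Given positive and negative examples, the consistency problem asks whether some hypothesis in a fixed class separates them. For the class $\mathcal{TP}^2$ of sets of at most two tree patterns, Ishizaka, Arimura and Shinohara [10] proved that the problem is NP-complete. They also solved it in polynomial time with the help of a *minimally consistent oracle*, which answers according to a consistent hypothesis with as few patterns as possible. They regard a query as an experiment, so it is natural to ask how many queries are necessary. For examples of total size $N$, their analysis gives $O(N^3)$ subset queries or $O(N^4)$ membership queries.

The same authors later showed that, over large enough alphabets, a union of $k$ tree patterns can be identified with $O(kn)$ equivalence queries and $O(k^2n\max\{k,n\})$ membership queries, where $n$ bounds the size of counterexamples [4]. They also proved a lower bound of $\Omega(kn)$ queries. Lower bounds for identification do not apply to the consistency problem, however. Here the input already determines the answer, and if P = NP then no query is needed.

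The usual way to obtain a lower bound in such a situation is to run the algorithm on every sequence of answers and check the outputs. Ailon, Bhattacharya and Jaiswal [1] do this for clustering with same-cluster queries. Under P ≠ NP the method excludes only $O(\log N)$ queries, and larger bounds need stronger assumptions such as the exponential time hypothesis. Moreover, it does not apply to an algorithm that only says yes or no, since there is no output to check.

In this paper, we prove that $c\sqrt N$ queries do not suffice for a deterministic polynomial time decision algorithm unless P = NP. Here $c>0$ is a constant, and the alphabet is only required to contain a symbol of arity at least two. We construct examples for which the oracle can be imitated during $c\sqrt N$ queries without knowing whether two patterns suffice. The construction combines the PCP theorem with an expander graph that absorbs the errors made by the imitation. A second construction excludes $N^{1/2-\varepsilon}$ queries for randomized algorithms unless NP ⊆ BPP. We then show that $\sqrt{2N}+1$ subset queries, or $13\sqrt N$ membership queries, suffice under the conditions on the alphabet used in [10].

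Several ingredients come from earlier work. The encoding of colorings by examples follows Pitt and Valiant [13]. Imitating limited access to a witness is the idea behind zero-knowledge PCPs [11], and Kun and Reyzin [12] studied formulas that remain satisfiable after a constant number of variables are fixed. We need to fix a constant fraction of the variables in a formula of linear size. Replacing variables by parities and taking closures in expanders are standard in proof complexity (see e.g. [2] for closures). The randomized bound uses Tseitin's formulas [16], whose hardness for decision trees is well known (see e.g. [8]). Our algorithm is a variant of the greedy generalization in [4]. Its savings come from the order of the examples, the choice of the pattern to test, and a smaller set of test instances.

## 2 Preliminaries

We use the notation of [10]. Let $\Sigma$ be a fixed finite set of function symbols that contains a constant $a$. A *tree pattern* is a first order term over $\Sigma$, and it is *ground* if it has no variable. The symbol at the root of a non-variable pattern is its *principal functor*. We write $p\preceq q$ if $p=q\theta$ for some substitution $\theta$, and $p\prec q$ if moreover $q\not\preceq p$. The *language* $L(p)$ is the set of ground instances of $p$. A *hypothesis* is a finite set $H$ of patterns, and $L(H)=\bigcup_{p\in H}L(p)$. The class of hypotheses with at most $k$ patterns is $\mathcal{TP}^k$.

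The number of symbol occurrences in $p$, including those of variables, is denoted by $|p|$. Subtracting the number of distinct variables from $|p|$ gives $size(p)$. The size of a set is the sum of the sizes of its elements. The least generalization of a set $S$ of patterns is $lg(S)$, and $lg(p,q)$ stands for $lg(\{p,q\})$. The null pattern $\bot$ satisfies $L(\bot)=\emptyset$ and $lg(\bot,p)=p$. The following facts are known [14, 15, 5].

**Proposition 1.**

1. *Least generalizations can be computed, and $\preceq$ can be decided, in polynomial time.*
2. *If $|\Sigma|\ge2$, then $L(r)\subseteq L(p)$ if and only if $r\preceq p$.*
3. *If $|\Sigma|\ge3$, then $L(r)\subseteq L(p_1)\cup L(p_2)$ if and only if $r\preceq p_1$ or $r\preceq p_2$.*

An instance of the *consistency problem for $\mathcal{TP}^2$* is a pair $\langle T,F\rangle$ of disjoint nonempty finite sets of ground patterns. We always put $N=size(T\cup F)$. A hypothesis $H$ is *consistent* if $T\subseteq L(H)$ and $F\cap L(H)=\emptyset$, and the question is whether $\mathcal{TP}^2$ contains a consistent hypothesis.

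A consistent hypothesis is *minimal* if no consistent hypothesis has fewer patterns. A *minimally consistent oracle* fixes a minimal hypothesis $H$. To a *subset query*, which is a pattern $r$, it answers "Yes" if $L(r)\subseteq L(H)$ and "No" otherwise. A *membership query* is a subset query with ground $r$. Hence lower bounds for subset queries cover both kinds.

An algorithm *decides the problem with $\ell(N)$ queries* if, for every instance and every minimally consistent oracle, it gives the right answer in time polynomial in $N$, and it makes at most $\ell(N)$ queries when $N$ is sufficiently large. A randomized algorithm must obey the same bounds and be right with probability at least $2/3$ for each fixed oracle.

We need two further results. The first is the PCP theorem [6] in the form given by Feige [7].

**Proposition 2.** *Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in at most five clauses. For some $\gamma>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses.*

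We call the formulas of the second kind *$\gamma$-far*.

**Proposition 3.** *Let $1/\eta\ge2$ be an integer. There is an integer $b\ge2$ such that, for $D=b/\eta$ and all sufficiently large $n$, a $D$-regular graph on $n$ vertices with the following properties can be constructed in time polynomial in $n$.*

1. *Every set $W$ of at most $\eta n$ vertices spans at most $b|W|$ edges.*
2. *At least $|W|$ edges leave every set $W$ of at most $n/2$ vertices.*

Indeed, take an even $b$ so large that $2\sqrt{D-1}+1\le b$. Alon [3, Theorem 1.3] constructs in polynomial time, for all large $n$, a $D$-regular graph whose nontrivial eigenvalues are at most $2\sqrt{D-1}+1$ in absolute value. By the standard eigenvalue bounds [9], a set $W$ spans at most $(D|W|/n+b)|W|/2$ edges, and at least $(D-b)|W|/2$ edges leave it if $|W|\le n/2$.

## 3 Consistency problem with few queries

In this section, we assume that $\Sigma$ contains a symbol $f$ of arity at least two. We first translate formulas into examples, and then prove the two lower bounds.

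### 3.1 Formulas, colorings and examples

Let $\Psi$ be a CNF formula with $M\ge1$ nonempty clauses, each having at most $w$ literals, where $w$ is a constant. A partial assignment is *safe* if no clause has all its literals false under it.

For each variable $y$ of $\Psi$ we take two new boolean variables $y',y''$. The set of literals $\{y',\bar y',y'',\bar y''\}$ is the *block* of $y$. Let $V$ consist of the elements of all blocks and one more element $o$. Let $\mathcal E$ be the family of the following subsets of $V$.

1. The pairs $\{y',\bar y'\}$ and $\{y'',\bar y''\}$ for each $y$.
2. One set for each clause $C$ and each assignment $\tau$ to the variables $y',y''$ with $y$ in $C$ that makes $C$ false when $y$ is read as $y'\oplus y''$. This set consists of $o$ and all the literals that $\tau$ makes false.

A coloring of $V$ is *proper* if no member of $\mathcal E$ is monochromatic. It *represents* a partial assignment $\pi$ for $\Psi$ if the following hold.

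- The element $o$ has color 0.
- If $\pi(y)$ is defined, the block of $y$ is colored by its truth values under an assignment with $y'\oplus y''=\pi(y)$.
- If $\pi(y)$ is undefined, then $y',y''$ have color 1 and $\bar y',\bar y''$ have color 2.

For a given value $\pi(y)$ there are two ways to color the block, and they differ at all four elements. Thus we may prescribe the color, 0 or 1, of any one element of the block.

Define lists by $[\,]=a$ and $[t_1,\dots,t_j]=f(t_1,[t_2,\dots,t_j],a,\dots,a)$, and put $\mathbf 1=f(a,\dots,a)$. We use lists whose entries are indexed by $V$. For $S\subseteq V$, let $t_S$ be the list with $\mathbf 1$ at the entries in $S$ and $a$ elsewhere. Let $p_S$ be the list with distinct variables at the entries in $S$ and $a$ elsewhere. The examples are
$$T_\Psi=\{t_{\{v\}}\mid v\in V\},\qquad F_\Psi=\{t_E\mid E\in\mathcal E\}.$$
These sets are disjoint because every $E\in\mathcal E$ has at least two elements. Since $|V|$ and $|\mathcal E|$ are $O(M)$, we have $N=O(M^2)$.

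For a coloring $\chi$, let $H_\chi$ be the set of patterns $p_A$, where $A$ ranges over the color classes. For a pattern $r$, we define $S(r)\subseteq V$ as follows. If $r\preceq p_V$, then $r$ is a list, and $S(r)$ is the set of indices of its entries other than $a$. Otherwise $S(r)=V$. The empty set counts as monochromatic.

**Lemma 4.** *Let $\chi$ be a proper coloring. Then $L(r)\subseteq L(H_\chi)$ if and only if $S(r)$ is monochromatic.*

*Proof.* If $r\not\preceq p_V$, then $L(r)\not\subseteq L(p_V)$ by Proposition 1, and both conditions fail. Let $r\preceq p_V$. If $S(r)$ lies in a color class $A$, then $r\preceq p_A$. Conversely, substitute $\mathbf 1$ for every variable of $r$. The resulting list differs from $a$ exactly at the entries in $S(r)$, so it belongs to $L(p_A)$ only if $S(r)\subseteq A$. □

**Lemma 5.** *The following hold for $\langle T_\Psi,F_\Psi\rangle$.*

1. *$\mathcal{TP}^2$ contains a consistent hypothesis if and only if $\Psi$ is satisfiable.*
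2. *If $\chi$ represents a safe partial assignment $\pi$, then $\chi$ is proper and $H_\chi$ is consistent. If moreover $\pi$ is total or $\Psi$ is unsatisfiable, then $H_\chi$ is minimal.*

*Proof.* We have $t_S\in L(p_A)$ if and only if $S\subseteq A$. Hence $H_\chi$ is consistent for every proper $\chi$.

Conversely, let $H$ be consistent, and color each $v$ by a pattern of $H$ whose language contains $t_{\{v\}}$. Let $E\in\mathcal E$. The examples $t_{\{v\}}$ with $v\in E$ agree outside the entries in $E$. At each entry in $E$ they show two principal functors, and any two entries in $E$ differ in one of these examples. So their least generalization is $p_E$. If $E$ were monochromatic, $L(H)$ would contain $t_E\in F_\Psi$. Thus the coloring is proper. It follows that the number of patterns in a minimal hypothesis is the least number of colors in a proper coloring, which is at least two.

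Let $\chi$ represent a safe $\pi$. No pair in $\mathcal E$ is monochromatic. The set made from $C$ and $\tau$ contains $o$, so it is monochromatic only if all its literals have color 0. In that case $\pi$ is defined on all variables of $C$ and falsifies $C$, which is impossible. Hence $\chi$ is proper. It uses at most three colors, and only two if $\pi$ is total.

Finally, take any proper coloring with two colors, named 0 and 1 so that $o$ has color 0. Because of the pairs, it comes from an assignment to the variables $y',y''$. Because of the other members of $\mathcal E$, the values $y'\oplus y''$ satisfy $\Psi$. Both statements follow. □

The authors of [10] discuss whether the oracle has to be minimal. Lemma 5 shows that one extra pattern can already make it useless.

**Corollary 6.** *Suppose that the oracle may answer according to any consistent hypothesis in $\mathcal{TP}^3$. Unless* P = NP, *no deterministic polynomial time algorithm decides the consistency problem for $\mathcal{TP}^2$ with every such oracle, however many queries it makes.*

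*Proof.* Given a 3-CNF formula $\Psi$, let $\chi$ represent the empty assignment. Then $H_\chi\in\mathcal{TP}^3$ is consistent, and by Lemma 4 we can answer all queries about it ourselves. The algorithm would therefore decide whether $\Psi$ is satisfiable. □

### 3.2 Deterministic algorithms

To imitate a minimally consistent oracle, we must reveal parts of a satisfying assignment that we do not know. The next lemma makes this possible. We prove it after the theorem.

**Lemma 7.** *There are constants $w$ and $\delta>0$ with the following property. Let $\varphi$ be a formula as in Proposition 2 with $m$ clauses, where $m$ is sufficiently large. One can construct in polynomial time a CNF formula $\Psi$ with $\Theta(m)$ clauses of at most $w$ literals each. There is also a polynomial time procedure that receives up to $\delta m$ distinct variables of $\Psi$ one at a time, and gives each a value before it receives the next. The formula and the partial assignment $\pi$ produced up to any moment satisfy the following.*

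1. *$\pi$ is safe.*
2. *If $\varphi$ is satisfiable, then $\pi$ extends to a satisfying assignment of $\Psi$.*
3. *If $\varphi$ is $\gamma$-far, then $\Psi$ is unsatisfiable.*

**Theorem 8.** *Suppose that $\Sigma$ contains a symbol of arity at least two. There is a constant $c>0$ such that, unless* P = NP, *no deterministic algorithm decides the consistency problem for $\mathcal{TP}^2$ in polynomial time with $c\sqrt N$ queries.*

*Proof.* Let $\varphi$ be satisfiable or $\gamma$-far, with $m$ clauses. We may assume that $m$ is large. Construct $\Psi$ by Lemma 7. The instance $\langle T_\Psi,F_\Psi\rangle$ has $N\le Km^2$ for a constant $K$. Put $c=\delta/(2\sqrt K)$, and suppose that an algorithm $\mathcal A$ decides the problem with $c\sqrt N$ queries.

We run $\mathcal A$ on this instance and color $V$ as the run proceeds. At first only $o$ is colored, with color 0. To *open* the block of $y$, we obtain $\pi(y)$ from the procedure of Lemma 7 and color the block in one of the two corresponding ways. A query $r$ is answered as follows.

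- If $S(r)$ meets at least two unopened blocks, choose elements of $S(r)$ in two of them. Open these two blocks so that the chosen elements get different colors, and answer "No".
- Otherwise, open the unopened block that meets $S(r)$, if there is one. Now all of $S(r)$ is colored. Answer "Yes" if and only if it is monochromatic.

By Lemma 4, the answers are correct for $H_\chi$ whenever $\chi$ is a proper coloring that extends the colors chosen so far.

Consider any moment at which at most $c\sqrt N$ queries have been answered. At most $2c\sqrt N\le\delta m$ blocks are open, so Lemma 7 applies. If $\varphi$ is satisfiable, the colors extend to a coloring $\chi$ that represents a satisfying assignment of $\Psi$. If $\varphi$ is $\gamma$-far, then $\Psi$ is unsatisfiable, and the colors extend to a coloring $\chi$ that represents the safe assignment $\pi$. In both cases $H_\chi$ is minimal by Lemma 5.

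Hence the simulation is at all times an initial part of a run with a minimally consistent oracle. So $\mathcal A$ stays within its bounds on queries and time, and its answer is right. By Lemmas 5 and 7, this answer tells whether $\varphi$ is satisfiable. Proposition 2 gives P = NP. □

*Proof of Lemma 7.* Apply Proposition 3 with $\eta\le\gamma/10$ and $n=\lceil 2m/D\rceil$, and put $\delta=\eta/(20D)$. For large $m$ we have
$$20\delta m+1\le\eta n,\qquad 4bn\le 8\eta m+4b<\gamma m. \tag{1}$$
The graph has at least $m$ edges. Give each clause of $\varphi$ an edge of its own.

For a clause $C$ with edge $uv$, take new variables $z_{u,C}$ and $z_{v,C}$, and put the clause
$$C\vee z_{u,C}\vee z_{v,C}$$
into $\Psi$. Thus either end of the edge may excuse $C$. For each vertex $u$ and each choice of $4b+1$ variables of the form $z_{u,C}$, put into $\Psi$ the clause saying that they are not all true. Thus a vertex may excuse at most $4b$ clauses. The formula $\Psi$ has between $m$ and $m+2^Dn$ clauses, each with at most $w=4b+1$ literals. An assignment satisfying $\Psi$ falsifies at most $4bn$ clauses of $\varphi$, so statement 3 follows from (1).

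The procedure keeps a set $W$ of vertices, initially empty, and a value for every $z_{u,C}$ with $u\in W$. Stored values are never changed. Between requests the following hold.

(a) Every vertex outside $W$ is joined to $W$ by fewer than $2b$ edges.

(b) Every vertex in $W$ excuses at most $4b$ clauses, and every clause whose edge has both ends in $W$ is excused.

Each request has at most ten *seeds*. For a variable $z_{u,C}$, the seed is $u$. For a variable $x$ of $\varphi$, the seeds are the ends of the edges of the clauses in which $x$ occurs. The procedure adds the seeds to $W$. Then, as long as some outside vertex is joined to the current $W$ by at least $2b$ edges, it adds one such vertex. This restores (a).

We claim that the vertices added by the second rule never outnumber those added as seeds. Consider the first moment at which they do, and let $s\le10\delta m$ be the number of vertices added as seeds until then. By (1), $|W|=2s+1\le\eta n$. But $W$ spans at least $2b(s+1)>b|W|$ edges, contrary to Proposition 3. This proves the claim, and hence $|W|\le20\delta m\le\eta n$ at all times.

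To restore (b), let $Z$ be the set of vertices added for the current request. Charge every edge between $Z$ and the previous $W$ to its end in $Z$. By (a) for the previous $W$, each vertex receives fewer than $2b$ such edges. By Proposition 3, every nonempty subset of $Z$ contains a vertex with at most $2b$ edges inside that subset. Remove such vertices from $Z$ one at a time, charging to each its edges to the vertices that remain. Now every edge that has newly come inside $W$ is charged to an end in $Z$, and no vertex has more than $4b$ charges. For $u\in Z$, store $z_{u,C}=1$ if the edge of $C$ is charged to $u$, and $z_{u,C}=0$ otherwise.

The procedure returns the stored value if the request is $z_{u,C}$, and it returns 0 if the request is a variable of $\varphi$.

If $\pi$ is defined on both $z_{u,C}$ and $z_{v,C}$, then $u,v\in W$, and one of the two variables is true by (b). The clauses that limit the number of excuses are not falsified either, again by (b). This proves statement 1.

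For statement 2, let $\alpha$ satisfy $\varphi$. Extend $\pi$ by the stored values, by $z_{u,C}=0$ for $u\notin W$, and by $\alpha$ on the variables of $\varphi$ that were not requested. A clause of $\varphi$ with a requested variable has its edge inside $W$, so it is excused. Every other clause of $\varphi$ is satisfied by $\alpha$. No vertex excuses more than $4b$ clauses. Hence the extension satisfies $\Psi$. □

### 3.3 Randomized algorithms

The oracle in the proof of Theorem 8 depends on the queries. Against a randomized algorithm it has to be chosen in advance. We do this by hiding the satisfying assignment at a random vertex of a graph.

Take a graph on $n$ vertices from Proposition 3 with $\eta=1/2$. It is connected. Fix a vertex $u_0$. Given a bit $\xi_e$ for each edge $e$, call a vertex $u$ *odd* if the sum of the bits on its edges, plus 1 when $u=u_0$, is odd. Every labeling $\xi$ has an odd vertex, and the all-zero labeling has $u_0$ as its only odd vertex. Flipping the bits along a path changes the status of its two ends and of no other vertex. So for each $u$ there are labelings whose only odd vertex is $u$. Let $\mu_u$ be the uniform distribution on them.

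**Lemma 9.** *Choose a vertex $u^*$ uniformly, and choose $\xi$ according to $\mu_{u^*}$. Suppose that a decision tree reads at most $R$ bits of $\xi$ and outputs at most $R$ vertices. Then it outputs $u^*$ with probability at most $3R/n$.*

**Theorem 10.** *Suppose that $\Sigma$ contains a symbol of arity at least two, and let $\varepsilon>0$. Unless* NP ⊆ BPP, *no randomized algorithm decides the consistency problem for $\mathcal{TP}^2$ in polynomial time with $N^{1/2-\varepsilon}$ queries.*

*Proof.* Let $\mathcal A$ be such an algorithm. We may assume that $1/\varepsilon\ge3$ is an integer. Let $\varphi$ be a 3-CNF formula with $m$ clauses, where $m$ is large, and let $n$ be the least power of two with $n\ge m^{1/\varepsilon}$.

The variables of $\Psi$ are the bits $\xi_e$ and, for each vertex $u$, a copy $x^u$ of the variables of $\varphi$. For each $u$ and each clause $C$ of $\varphi$, we express "if $u$ is odd then $C(x^u)$" by $2^{D-1}$ clauses, one for each labeling of the edges at $u$ that makes $u$ odd. Then $\Psi$ is satisfiable if and only if $\varphi$ is. It has $O(nm)$ clauses of at most $D+3$ literals. So the query bound of $\mathcal A$ on $\langle T_\Psi,F_\Psi\rangle$ is
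$$\ell=O\big((nm)^{1-2\varepsilon}\big)=O(n^{1-\varepsilon}).$$

Choose $u^*$ and $\xi$ as in Lemma 9, which can be done by solving linear equations modulo 2. Let $\pi$ give the edge variables the values $\xi$, set $x^u$ to zero for all $u\ne u^*$, and leave $x^{u^*}$ undefined. Then $\pi$ is safe. Choose an independent uniform bit $y'$ for every variable $y$ of $\Psi$. These bits determine a coloring $\chi$ that represents $\pi$. We run $\mathcal A$ with the oracle for $H_\chi$ and return its answer. If it exceeds its bound on time or queries, we reject.

If $\varphi$ is unsatisfiable, then $H_\chi$ is minimal by Lemma 5, and we accept with probability at most $1/3$.

Let $\varphi$ be satisfiable. Extend $\pi$ by putting a fixed satisfying assignment of $\varphi$ on $x^{u^*}$, and let $\chi^*$ represent this extension, with the same bits $y'$. Then $H_{\chi^*}$ is minimal, so $\mathcal A$ accepts with probability at least $2/3$ when it is run with $H_{\chi^*}$. We compare this run with ours, using the same coins. Evaluate each query $r$ by inspecting the elements of $S(r)$ in a fixed order until two colors have appeared or no element is left. Say that a block is *touched* when one of its elements is inspected. The two runs coincide unless the run with $H_{\chi^*}$ touches a block of a variable in $x^{u^*}$.

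In that run, the first inspected element of each block has a uniform color, independently of what was seen before. So every newly touched block ends the evaluation of the query with probability at least $1/2$, except at the first element of $S(r)$. Hence a query touches at most three new blocks in expectation. Put $R=\lceil\sqrt{\ell n}\,\rceil$. By Markov's inequality, the run touches more than $R$ blocks with probability at most $3\ell/R$.

Now fix the coins of $\mathcal A$ and all the bits $y'$, which are independent of $u^*$ and $\xi$. Consider the decision tree that simulates $\mathcal A$ within its bounds, stopping when $R$ blocks have been touched. It treats every $x^u$ as zero, and it reads $\xi_e$ when the block of $\xi_e$ is first touched. It outputs the vertices $u$ for which a block of a variable in $x^u$ was touched. The tree follows the run with $H_{\chi^*}$ up to the first touch of a block of $x^{u^*}$. By Lemma 9, such a block is among the first $R$ with probability at most $3R/n$.

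Thus we accept with probability at least $2/3-3\ell/R-3R/n=2/3-o(1)$. Hence satisfiability is in BPP. □

*Proof of Lemma 9.* We may assume that $2R<n$. For a node $\nu$ of the tree, delete from the graph the edges read on the way to $\nu$. By Proposition 3, the components with at most $n/2$ vertices contain at most $2R$ vertices in total, since a deleted edge leaves at most two of them. Hence exactly one component $K_\nu$ has more than $n/2$ vertices, and $|K_\nu|\ge n-2R$.

The probability of reaching $\nu$ under $\mu_u$ is the same for all $u\in K_\nu$, as one sees by flipping a path of undeleted edges. Call it $\omega(\nu)$. The two children of $\nu$ have the same large component, which is contained in $K_\nu$. Taking $u$ in it shows that their values of $\omega$ sum to $\omega(\nu)$. So the values at the leaves sum to 1. At each leaf $\lambda$, at least $n-3R$ vertices of $K_\lambda$ are not output. The tree therefore misses $u^*$ with probability at least $\sum_\lambda\omega(\lambda)(n-3R)/n=1-3R/n$. □

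## 4 A polynomial time algorithm using $O(\sqrt N)$ queries

In this section, we match Theorem 8. As in [10], we assume that $|\Sigma|\ge3$ and that $\Sigma$ contains a symbol $f$ of nonzero arity.

### 4.1 New variables of a generalization

Let $q=r\sigma$. Choose a maximal set of variables of $r$ that $\sigma$ maps to pairwise distinct variables. We call its members *old* and the other variables of $r$ *new*.

**Lemma 11.** *The number of new variables is at most $size(q)-size(r)$. In particular, $q\prec r$ implies $size(q)>size(r)$.*

*Proof.* Let $j$ be the number of old variables, and let $e=\sum_X(|X\sigma|-1)$, where $X$ ranges over the distinct variables of $r$. Then $|q|\ge|r|+e$. Every variable of $q$ is the image of an old variable or occurs in a non-variable term $X\sigma$. So $q$ has at most $j+e$ distinct variables. Hence $size(q)\ge|r|-j$, which is $size(r)$ plus the number of new variables. If there is no new variable, then $\sigma$ only renames variables and $r\preceq q$. □

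For a non-null pattern $P$ and an example $t\notin L(P)$, put
$$d(P,t)=size(P)-size(lg(P,t)).$$
By Lemma 11, $d(P,t)\ge1$.

### 4.2 The algorithm and its analysis

The algorithm is shown in Figure 1. It grows two patterns, taking small examples first, and it always tests the pattern whose size would fall less.

> **Procedure:** $GROW(T,F)$
> **Input:** Disjoint nonempty finite sets $T,F$ of ground tree patterns.
> **Given:** A minimally consistent oracle.
> **Output:** A consistent hypothesis in $\mathcal{TP}^2$, or "Fail".
> **begin**
> &emsp;**if** $\{lg(T)\}$ is consistent **then** return $\{lg(T)\}$;
> &emsp;$P:=$ an element of $T$ of least size; $Q:=\bot$;
> &emsp;**for each** $t\in T$, in order of nondecreasing size, **do**
> &emsp;&emsp;**if** $t\notin L(P)\cup L(Q)$ **then**
> &emsp;&emsp;&emsp;**if** $Q\ne\bot$ and $d(Q,t)<d(P,t)$ **then** exchange $P$ and $Q$;
> &emsp;&emsp;&emsp;ask the subset query $lg(P,t)$;
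> &emsp;&emsp;&emsp;**if** the answer is "Yes" **then** $P:=lg(P,t)$ **else** $Q:=lg(Q,t)$;
> &emsp;**if** $\{P,Q\}$ is consistent **then** return $\{P,Q\}$ **else** return "Fail";
> **end**

**Fig. 1.** A procedure that grows two patterns from the positive examples

The *weight* of a query $lg(P,t)$ is $d(P,t)$. At most one query makes $Q$ non-null for the first time. We call all the other queries *ordinary*.

**Lemma 12.** *Whatever the answers are, the weights $d_1,d_2,\dots$ of the ordinary queries satisfy $\sum_i\sqrt{d_i}\le\sqrt{2N}$.*

*Proof.* Follow one of the two patterns through the exchanges. It starts as an example of some size $s$, and later absorbs $h$ further examples, each after an ordinary query. Each of these examples has size at least $s$, so their total size $N_1$ is at least $hs$. At each absorption the size of the pattern falls by at least the weight of the query, by the rule for exchanging $P$ and $Q$. Hence these $h$ weights sum to at most $s$. By the Cauchy–Schwarz inequality, their square roots sum to at most $\sqrt{hs}\le\sqrt{N_1}$.

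In the same way the other pattern contributes at most $\sqrt{N_2}$, where $N_1+N_2\le N$. The total is at most $\sqrt{N_1}+\sqrt{N_2}\le\sqrt{2N}$. □

**Theorem 13.** *Suppose that $|\Sigma|\ge3$. With any minimally consistent oracle, $GROW$ runs in polynomial time and makes at most $\sqrt{2N}+1$ subset queries. It outputs a consistent hypothesis in $\mathcal{TP}^2$ if there is one, and "Fail" otherwise.*

*Proof.* The number of queries follows from Lemma 12, since every weight is at least 1. Every non-null pattern in the run generalizes an example, so it has at most $N$ symbol occurrences. The time bound follows from Proposition 1.

The procedure outputs only consistent hypotheses. If a single pattern is consistent, then so is $lg(T)$. It remains to consider an oracle whose minimal hypothesis has exactly two patterns. We show that at each moment they can be named $p_1,p_2$ so that
$$P\preceq p_1,\quad\text{and if } Q\ne\bot \text{ then } Q\preceq p_2,\ P\not\preceq p_2,\ Q\not\preceq p_1. \tag{2}$$
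This holds at the start, and an exchange preserves it after renaming. Consider a query $r=lg(P,t)$. By Proposition 1, the answer is "Yes" if and only if $r\preceq p_1$ or $r\preceq p_2$.

Let the answer be "Yes". If $Q=\bot$, we rename so that $r\preceq p_1$. If $Q\ne\bot$, then $P\not\preceq p_2$ excludes $r\preceq p_2$, so $r\preceq p_1$. In both cases (2) is preserved.

Let the answer be "No". Then $t\notin L(p_1)$, since otherwise $r\preceq p_1$. Hence $t\in L(p_2)$, and $P\not\preceq p_2$, since otherwise $r\preceq p_2$. It follows that $lg(Q,t)\preceq p_2$ and $lg(Q,t)\not\preceq p_1$, so (2) is again preserved.

At the end, $T\subseteq L(P)\cup L(Q)\subseteq L(p_1)\cup L(p_2)$. Hence $\{P,Q\}$ is consistent. □

### 4.3 Using membership queries only

In [10], a subset query with $n$ variables is replaced by $n+1$ membership queries. We need a replacement whose cost depends only on the weight of the query.

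**Lemma 14.** *Let $q\prec r$ and $d=size(q)-size(r)$. One can compute in polynomial time a set $G(q,r)$ of at most $4+\lceil\log_2(d+1)\rceil$ ground instances of $r$ with the following property. For any patterns $p_1,p_2$, if $q\preceq p_1$ and $G(q,r)\subseteq L(p_1)\cup L(p_2)$, then $r\preceq p_1$ or $r\preceq p_2$.*

*Proof.* Let $q=r\sigma$. By Lemma 11, we can give the new variables distinct numbers in $\{1,\dots,d\}$. Give every old variable the number 0. Fix ground terms $s_0,s_1$ whose principal functors differ from each other and from $f$. For each variable $X$ of $r$, choose a different term $s_X$ from the beginning of the sequence
$$f(a,\dots,a),\quad f(f(a,\dots,a),a,\dots,a),\quad\dots$$
Let $G(q,r)$ consist of the instances of $r$ under the following substitutions.

1. Every variable is replaced by $s_0$.
2. Every variable is replaced by $s_1$.
3. Every variable $X$ is replaced by $s_X$.
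4. Every new variable is replaced by $s_0$, and every old variable $X$ by $s_X$.
5. For each $j=1,\dots,\lceil\log_2(d+1)\rceil$, every variable is replaced by $s_0$ or $s_1$ according to the $j$-th bit of its number.

Suppose that $q\preceq p_1$, $r\not\preceq p_1$ and $r\not\preceq p_2$. We find a member of $G(q,r)$ outside both languages. Rename the variables of $p_1,p_2$ apart from those of $r$. If $r$ and $p_i$ have a common instance, their most general unifier cannot map the variables of $r$ to pairwise distinct variables, since $r\not\preceq p_i$. So there is a condition $C_i$ that every $\theta$ with $r\theta\preceq p_i$ satisfies, and that has one of two forms:

- $X\theta$ has principal functor $g$, for a variable $X$ of $r$ and a symbol $g$;
- $Y\theta=Z\theta$, for distinct variables $Y,Z$ of $r$.

Since $r\sigma\preceq p_1$, the condition $C_1$ exists and $\sigma$ satisfies it. Hence $C_1$ mentions a new variable. If $r$ and $p_2$ have no common instance, put $C_2=C_1$. It suffices to violate both conditions by one substitution.

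If both conditions prescribe functors, then one of substitutions 1, 2 and 3 violates both. If neither prescribes the functor $f$, then substitution 3 violates both. In the remaining case, one condition says that $X\theta$ has principal functor $f$, and the other says that $Y\theta=Z\theta$. If $Y$ or $Z$ is new, their numbers differ in some bit, and the corresponding substitution in 5 violates both conditions. If $Y$ and $Z$ are old, the equation is not $C_1$. Then $X$ is new, and substitution 4 violates both conditions. □

**Theorem 15.** *Suppose that $|\Sigma|\ge3$ and that $\Sigma$ contains a symbol of nonzero arity. There is a deterministic polynomial time algorithm that makes at most $13\sqrt N$ membership queries to any minimally consistent oracle, and outputs a consistent hypothesis in $\mathcal{TP}^2$ if there is one and "Fail" otherwise.*

*Proof.* In $GROW$, replace each subset query $r=lg(P,t)$ by membership queries for the elements of $G(P,r)$. Take the answer to be "Yes" if all of them are answered "Yes". When the oracle has two patterns, (2) and Lemma 14 show that this is the answer to the subset query. In the other cases the correctness of $GROW$ does not depend on the answers.

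A query of weight $d\ge1$ costs at most $4+\lceil\log_2(d+1)\rceil\le5\sqrt d$ membership queries. The query that is not ordinary has weight at most $N$. By Lemma 12, the total is at most $5\sqrt{2N}+5\sqrt N\le13\sqrt N$. □

Together with Theorem 8, this determines the order of the number of queries.

**Corollary 16.** *Suppose that $|\Sigma|\ge3$, that $\Sigma$ contains a symbol of arity at least two, and that* P ≠ NP. *Then the consistency problem for $\mathcal{TP}^2$ can be decided in deterministic polynomial time with $13\sqrt N$ queries but, for some $c>0$, not with $c\sqrt N$ queries. This holds for subset queries, for membership queries, and for both together.*

## 5 Concluding remarks

We have determined, up to a constant factor and under the assumptions of Corollary 16, how far the number of queries in [10] can be reduced. Neither assumption of Theorem 8 can be dropped. If P = NP, no query is needed. If all arities are at most one, an example of size $s$ has only $s+1$ generalizations up to renaming, and exhaustive search takes polynomial time.

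Theorems 8 and 10 also hold for $\mathcal{TP}^k$ with any fixed $k\ge3$. To see this, add $k-2$ elements to $V$, and add to $\mathcal E$ every pair that contains one of them. In a proper coloring each added element has a color of its own. So the least number of colors rises by $k-2$, and a set containing an added element is monochromatic exactly when it is a singleton. The size $N$ grows by a constant factor, and the proofs are otherwise unchanged.

Two questions remain open. We have not determined how the optimal number of queries depends on $k$. For randomized algorithms, our results give the exponent $1/2$ unless NP ⊆ BPP, but they do not exclude $o(\sqrt N)$ queries.

## References

1. N. Ailon, A. Bhattacharya, and R. Jaiswal. Approximate correlation clustering using same-cluster queries. arXiv:1712.06865, 2017.
2. M. Alekhnovich, E. A. Hirsch, and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Automated Reasoning*, 35:51–72, 2005.
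3. N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41:447–463, 2021. arXiv:2003.11673.
4. H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. *Theoretical Computer Science*, 185(1):47–62, 1997. Preliminary version in *Proc. ALT '95*.
5. H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Proc. 2nd International Workshop on Nonmonotonic and Inductive Logic*, 1991. LNAI 659.
6. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45(3):501–555, 1998.
7. U. Feige. A threshold of ln n for approximating set cover. *JACM*, 45(4):634–652, 1998.
8. M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Computing*, 47(5):1778–1806, 2018.
9. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 43(4):439–561, 2006.
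10. H. Ishizaka, H. Arimura, and T. Shinohara. Finding tree patterns consistent with positive and negative examples using queries. *Annals of Mathematics and Artificial Intelligence*, 23:101–115, 1998. Conference version, 1994.
11. J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. In *Proc. STOC '97*, pp. 496–505, 1997.
12. J. Kun and L. Reyzin. On coloring resilient graphs. In *Proc. MFCS 2014*.
13. L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *JACM*, 35(4):965–984, 1988.
14. G. D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pp. 153–163. Edinburgh University Press, 1970.
15. J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. In *Machine Intelligence 5*, pp. 135–152. Edinburgh University Press, 1970.
16. G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, pp. 115–125, 1968.
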